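\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[boxed]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{invariant}{Invariant}

\newcommand{\LBIF}{\textsf{LBIF}}
\newcommand{\MLBIF}{\textsf{MLBIF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\Push}{\textnormal{\textsc{Push}}}
\newcommand{\algstep}[1]{\textbf{$\blacktriangleright$ #1}\;}

\title{Load Balancing with Item Fragmentation and Monotone Loads:\\ Two Fragments Suffice with More Bins than Items}
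\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In load balancing with item fragmentation, $N$ items are cut into fragments and placed in $B$ bins so that any two loads differ by at most one unit. The largest number of fragments in a bin is to be minimized. When load is measured by size, $\OPT+1$ fragments can be achieved in polynomial time [Kobert et al., 2014], and two fragments suffice if $B\ge N$ [Bals et al., 2026]. Both algorithms start by computing the target load. There is no such target when parts of an item share work, as they do under the site-repeats optimization in phylogenetics, because the total work then depends on the cuts.

We extend both guarantees to non-additive loads. Items are sequences of $W$ sites in total, and fragments are intervals. The load of a bin is any monotone function of its sites, the same for all bins, to which one site adds at most one unit. For $B\ge N$, we prove that \emph{two fragments per bin still suffice}, and we find an optimal assignment in time polynomial in $W$. For $B<N$, the same algorithm uses at most $\lceil N/B\rceil+1\le\OPT+1$ fragments per bin, provided that the load is subadditive and adds up across items; the site-repeats load has both properties. Finally, if the items are real intervals and the load is any continuous function, we prove non-constructively that exactly equal loads can be attained with $1+\lceil (N-1)/B\rceil$ fragments per bin. This last bound is tight for all $N$ and $B$.
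\end{abstract}

\section{Introduction}

A parallel computation that synchronizes often runs at the pace of its busiest processor, and so the even distribution of work has been studied since the beginnings of scheduling theory~\cite{Graham}. Dividing jobs makes an even distribution easier to reach. It also has a price, since a processor must set up every job of which it receives a part.

Kobert et al.~\cite{KFAS} captured this trade-off in the problem now called Load Balancing with Item Fragmentation (\LBIF). There are $N$ items of total size $W$ and $B$ bins. Every bin must receive $\lfloor W/B\rfloor$ or $\lceil W/B\rceil$ units, and the largest number of fragments in a bin is minimized. Recently, Bals, Flouri, Kobert, Pissis, and Stougie~\cite{Bals} showed that for $B\ge N$ the optimum is at most two and can be found in linear time.

The problem comes from phylogenetic inference, where an item is a partition of a sequence alignment and its units are alignment \emph{sites}. Counting sites measures the work correctly if all sites cost the same and are processed independently. The \emph{site-repeats} optimization~\cite{KSF} breaks this assumption. At each inner node of the tree, a processor performs one computation for each \emph{distinct} subcolumn among its sites of a partition. The cost of a site thus depends on the other sites in its bin, and cutting an item can create work. Bals et al.\ mention this model as a separate variation of the problem, which their results do not cover.

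In this paper, we ask whether the two-fragment theorem needs additivity at all. Its proof uses additivity throughout: it fills bins up to a known target, and the last bin comes out right because the remaining size equals the remaining capacity. We show that the theorem nevertheless holds for every monotone load, with loads that differ by at most the largest marginal cost of a site. Our algorithm has no target. It starts with whole items and lowers the maximum load by moving sites along a chain of bins. For a class of loads that includes site repeats, it also gives the $\OPT+1$ guarantee for any number of bins.

\paragraph{Related work.}
For additive, divisible loads and $B=N$, an assignment with two fragments per bin is an alias table~\cite{Walker,Vose}. Segal-Halevi~\cite{SH} studies value guarantees for agents with different additive measures who may each take $k$ pieces from several cakes. For site repeats, Scholl et al.~\cite{Scholl} and Morel et al.~\cite{Morel} give heuristics that aim at a small maximum load. We know of no earlier guarantee in that model on both the balance and the number of fragments.

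The case of one item is well understood. B\'ar\'any and Grinberg~\cite{BG} cut any sequence of numbers in $[0,1]$ into $B$ blocks whose sums differ by at most one. Bil\`o et al.~\cite{Bilo} and Misra et al.~\cite{Misra} obtain corresponding results for monotone valuations on a path. We borrow from~\cite{BG,Bilo} the idea of shifting boundary elements between neighboring blocks. Applying these results to the concatenated items balances the loads, but may put almost all items into one bin. Cookson et al.~\cite{Cookson} simultaneously balance cardinalities and a set function, for indivisible elements and without any notion of fragments.

Our continuous result extends the theorem of Avvakumov and Karasev~\cite{AK} from one segment to $N$ segments. Like~\cite{AK,Cookson}, we use the recursion over prime factors due to Akopyan, Avvakumov, and Karasev~\cite{AAK}. Related equivariant arguments appear in Dobbins's barycenter theorem~\cite{Dobbins}, which concerns linear constraints, and in the work of Joji\'c, Panina, and \v{Z}ivaljevi\'c~\cite{JPZ}, who bound the number of pieces per agent in necklace splitting for a prime-power number of agents.

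\subsection{Formal Problem Definition and Our Contribution}

An \emph{item} is a sequence of sites, and a \emph{fragment} is a nonempty run of consecutive sites of one item. A \emph{load function} assigns a real number $\lambda(A)$ to every set $A$ of sites and satisfies
\begin{equation}\label{eq:load}
\lambda(\emptyset)=0,\qquad 0\le\lambda(A\cup\{x\})-\lambda(A)\le 1\quad\text{for all $A$ and $x$.}
\end{equation}
The upper bound only fixes the unit of measurement.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
\textsc{Monotone Load Balancing with Item Fragmentation} (\MLBIF)\\
\textbf{Input:} Disjoint nonempty items $S_1,\dots,S_N$ with $W$ sites in total, an integer $B>0$, and an oracle for a load function $\lambda$.\\
\textbf{Output:} A division of the items into fragments and an assignment of the fragments to $B$ bins. The bin contents $X_1,\dots,X_B$ must be \emph{balanced}, that is, $|\lambda(X_j)-\lambda(X_{j'})|\le1$ for all $j,j'$. The largest number of fragments in a bin is to be minimized.
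\end{minipage}}
\medskip

Following~\cite{Bals}, we call the objective the \emph{combinatorial load}. We denote its minimum by $\OPT$. Every item has a fragment, so $\OPT\ge\lceil N/B\rceil$. The case $\lambda(A)=|A|$ is \LBIF. Figure~\ref{fig:ex} shows a non-additive instance.

\begin{figure}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& Bin 1 & Bin 2 & Bin 3 & Loads\\
\midrule
Equal numbers of sites & \texttt{aaaa} & \texttt{aa}, \texttt{bc} & \texttt{defg} & $1,3,4$\\
Balanced & \texttt{aaaaaa}, \texttt{g} & \texttt{bcd} & \texttt{ef} & $2,3,2$\\
\bottomrule
\end{tabular}
\caption{The items are \texttt{aaaaaa} and \texttt{bcdefg}, and $\lambda$ counts distinct letters. For $B=3$ we have $\OPT=2$.}\label{fig:ex}
\end{figure}

We call $\lambda$ \emph{separable} if $\lambda(A)=\sum_i\lambda(A\cap S_i)$ for all $A$, and \emph{subadditive} if $\lambda(A\cup A')\le\lambda(A)+\lambda(A')$ for all $A,A'$. The site-repeats load is a weighted count of the distinct triples (item, tree node, subcolumn) that occur in $A$. After division by the largest cost of a single site, it is a separable and subadditive load function.

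Our starting point is the following result for $\lambda(A)=|A|$.

\begin{theorem}[Kobert et al.~\cite{KFAS}; Bals et al.~\cite{Bals}]\label{thm:known}
\LBIF{} is NP-hard and has a polynomial-time $(\OPT+1)$-approximation algorithm. If $B\ge N$, then $\OPT\le2$, and an optimal assignment can be found in $\cO(N)$ time.
\end{theorem}

Our main theorem requires nothing of $\lambda$ beyond~\eqref{eq:load}. Running times count an oracle call as one step.

\begin{theorem}\label{thm:main}
Every \MLBIF{} instance with $B\ge N$ has a balanced assignment of combinatorial load at most $2$, which can be found with $\cO(B^2W)$ evaluations of $\lambda$. An optimal assignment can be found in time polynomial in $W$.
\end{theorem}

\begin{theorem}\label{thm:approx}
Let $\lambda$ be a separable and subadditive load function. For all $N$ and $B$, a balanced assignment of combinatorial load at most $\lceil N/B\rceil+1\le\OPT+1$ can be found in time polynomial in $W$, with $\cO(B^2W)$ evaluations of $\lambda$. Its maximum load is at most $(2-1/B)M^*+1$. Here $M^*$ is the least maximum load over all assignments, balanced or not, in which each bin holds at most one fragment of each item.
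\end{theorem}

The bound on the maximum load limits the extra work that balancing creates. Our last theorem determines the worst-case number of fragments when items can be cut anywhere. It does not even need monotonicity.

\begin{theorem}\label{thm:cont}
Let the items be $N$ subintervals of $[0,W]$ with disjoint interiors. Let $\lambda$ be a real function on finite unions of intervals that is continuous with respect to the measure of the symmetric difference. For every $B\ge1$, the items can be cut into intervals and assigned to $B$ bins so that all loads are equal and each bin receives at most
\[
k=1+\lceil (N-1)/B\rceil
\]
intervals. For no pair $(N,B)$ can this bound be lowered.
\end{theorem}

For general load functions and few bins, these results give two weaker guarantees.

\begin{corollary}\label{cor:general}
For every \MLBIF{} instance:
\begin{enumerate}
\item a balanced assignment of combinatorial load at most $2\lceil N/B\rceil\le2\,\OPT$ can be found in time polynomial in $W$;
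\item there is an assignment of combinatorial load at most $k=1+\lceil(N-1)/B\rceil$ whose loads differ by at most $2k$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, concatenate the items into at most $B$ sequences of at most $\lceil N/B\rceil$ items each, and apply Theorem~\ref{thm:main}.

For the second, represent each site $x$ by a unit interval $I_x$. Define the load of a union $A$ of intervals as the expected load of a random set that contains each $x$ independently with probability $|A\cap I_x|$. By~\eqref{eq:load}, this extension is $1$-Lipschitz in the measure of the symmetric difference. Apply Theorem~\ref{thm:cont} and round every cut to the nearest site boundary, breaking ties to the left. Each bin has at most $2k$ endpoints, so its load changes by at most $k$.
\end{proof}

\subsection{Paper Organization and Overview of the Algorithm}

The algorithm works in phases, each of which fills one underloaded bin. A bin of maximum load passes a site across a cut to another bin, which may have to pass on sites in turn. When a bin has no cut through which to pass sites, it joins a chain that leads to the underloaded bin. The last bin of the chain always has room for a second fragment. The key fact is that no bin on the chain runs out of sites before the phase ends.

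Section~\ref{sec:two} presents the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:approx} proves Theorem~\ref{thm:approx}, for which only the key fact needs a new argument. Section~\ref{sec:cont} proves Theorem~\ref{thm:cont} and can be read independently. Section~\ref{sec:con} lists what remains open.

For the discrete problem, we assume $B\le W$. Otherwise, giving each site its own bin is optimal, since all loads then lie in $[0,1]$.

\section{Combinatorial Load at Most Two}\label{sec:two}

Let $B\ge N$. We add empty items so that the items are $S_1,\dots,S_B$, and we start with $S_j$ in bin $j$. For later use, we allow bin $j$ also to hold a \emph{base} $D_j$, a union of further whole items that are never moved. In this section, all bases are empty.

\subsection{The Algorithm}

\paragraph{Pieces and pointers.}
Each of $S_1,\dots,S_B$ is stored as a list of consecutive \emph{pieces}. A piece is a fragment or is empty, and it belongs to one bin. Exactly one piece of each item is its \emph{core}; the others are \emph{donors}. Initially, each item consists of its core alone.

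A bin will hold at most one donor. If bin $b$ has a donor, consider the adjacent piece in the direction of the core. We write $\nxt(b)$ for the bin that holds this piece, and we say that $b$ \emph{points} to $\nxt(b)$. The \emph{outlet} of a nonempty donor is its end site on that side. Moving the outlet into the adjacent piece keeps all pieces contiguous.

\paragraph{Phases and the chain.}
The variable $U$ stores the maximum load at the time of its last update. A bin is \emph{light} if its load is less than $U-1$. A phase chooses a light bin $\sigma$, the \emph{sink}, and runs until $\sigma$ is no longer light. It maintains a \emph{chain} of bins $c_0,\dots,c_r$, where initially $r=0$ and $c_0=\sigma$.

Suppose that a bin $b$ must give up a site, but its only piece is a core $P$. We then \emph{attach} $b$, as follows.
\begin{enumerate}
\item Insert an empty piece $K_r$ next to $P$ and give it to $c_r$. If the current call on $b$ in Algorithm~\ref{alg:main} began with a site entering $P$ at one end, place $K_r$ at the other end. Otherwise, use either end.
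\item Make $K_r$ the core of the item. The piece $P$ becomes a donor and is named $A_{r+1}$.
\item Set $c_{r+1}\leftarrow b$ and increase $r$ by one.
\end{enumerate}
The names $A_t$ and $K_t$ always refer to the current contents of these pieces.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{}{}
\KwIn{bin contents $X_j=D_j\cup S_j$ for $1\le j\le B$, load function $\lambda$}
$U\leftarrow\max_j\lambda(X_j)$\;
\While{some bin is light}{
  \algstep{Step 1: start a phase}
  Pick a light bin $\sigma$;\quad $r\leftarrow0$;\quad $c_0\leftarrow\sigma$\;
  \algstep{Step 2: relieve bins of maximum load}
  \While{$\sigma$ is light}{
    Pick a bin $b$ with $\lambda(X_b)=U$ and call $\Push(b)$\;
    $U\leftarrow\max_j\lambda(X_j)$\;
  }
  \algstep{Step 3: reverse the chain}
  \lFor{$t=1,\dots,r$}{make $A_t$ the core of its item and $K_{t-1}$ a donor}
}
\Return $X_1,\dots,X_B$\;
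\BlankLine
\Proc{$\Push(b)$}{
  \While{$\lambda(X_b)\ge U$ and $\sigma$ is light}{
    \lIf{$b$ has an empty donor}{delete this piece}
    \lIf{$b$ has no donor}{attach $b$}
    $y\leftarrow$ the outlet of the donor of $b$;\quad $d\leftarrow\nxt(b)$\;
    Move $y$ into the adjacent piece, held by $d$\tcp*{forward move}
    $\Push(d)$\;
    \lIf{$\lambda(X_d)>U$}{move $y$ back into the donor of $b$}
  }
}
\caption{Balancing a monotone load with at most two pieces per bin.}\label{alg:main}
\end{algorithm}

\subsection{Analysis}

We say that \Push{} \emph{fails} if an iteration of its loop starts on a chain bin whose donor is empty, or is about to attach a bin whose core is empty. We analyze the execution up to the first failure, and we show in Lemma~\ref{lem:nofail} that there is none. The analysis rests on two invariants.

\begin{invariant}\label{inv:between}
Between phases, every bin holds exactly one core and at most one donor, and the pointers form no cycle. Every light bin $j$ is untouched: it has no donor, and its core is all of $S_j$ and is the only piece of that item.
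\end{invariant}

\begin{invariant}\label{inv:within}
During Step~2, the following hold.
\begin{enumerate}
\item[(a)] For $1\le t\le r$, bin $c_t$ holds the donor $A_t$, and $c_{t-1}$ holds the adjacent core $K_{t-1}$. The only other piece in a chain bin is the core $S_\sigma$ in $\sigma$. Every bin off the chain holds one core and at most one donor.
\item[(b)] The bins have a linear order that begins with $c_0,\dots,c_r$ and in which every pointer leads to an earlier bin. The bin of every active recursive call precedes the bin of its caller.
\end{enumerate}
\end{invariant}

Invariant~\ref{inv:between} holds at the start of the algorithm.

\begin{lemma}\label{lem:structure}
If Invariant~\ref{inv:between} holds at the start of a phase, then Invariant~\ref{inv:within} holds during that phase.
\end{lemma}
\begin{proof}
The sink has no donor and the pointers are acyclic, so a suitable order exists initially. Moving a site changes no pointer, and a recursive call follows a pointer. It remains to consider deletions and attachments.

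A deleted donor belongs to a bin $b$ off the chain, since otherwise \Push{} fails. If a further piece lies beyond that donor, its bin now points to the former $\nxt(b)$ in place of $b$. This is an earlier bin, so the order remains valid.

A bin $b$ that is about to be attached has no donor, and $b\ne\sigma$ because $\sigma$ is light. Hence $b$ is off the chain. Its core belongs to none of the items whose cores are in chain bins, so the attachment preserves~(a). Move $b$ in the order to the position just after $c_r$. Chain bins point only to chain bins, so all bins that pointed to $b$ still come after $b$. The new pointers lead to $c_r$. Finally, $b$ is the bin of the innermost call and has not moved later in the order. Thus (b) is preserved.
\end{proof}

By~(b), the active calls are on distinct bins, and a call does not change the content of the bin of any enclosing call.

\begin{lemma}\label{lem:loads}
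Consider a call $\Push(d)$. Let $Y$ be the content of $d$ before the call, excluding the site $y$ that its caller has just moved there, if any. After the call and the possible return of $y$,
\[
\min\{\lambda(Y),\,U-1\}\le\lambda(X_d)\le U.
\]
If $\sigma$ is still light at that time, then $\lambda(X_d)<U$ and no site has been moved back in this phase. Every backward move is between adjacent pieces and preserves contiguity.
\end{lemma}
\begin{proof}
We use induction on the order in which calls finish. Before receiving $y$, bin $d$ had no active call, so $\lambda(Y)\le U$. Each iteration of the call either removes one site from $d$ or leaves its content unchanged, and it starts with $\lambda(X_d)\ge U$. By~\eqref{eq:load}, the call therefore ends with $\lambda(X_d)\ge\min\{\lambda(Y),U-1\}$. If it ends with $\lambda(X_d)\le U$, both bounds hold.

Suppose that it ends with $\lambda(X_d)>U$. Then $X_d\not\subseteq Y$ by monotonicity, so $y$ exists and is in $d$. It lies at the end of the piece that received it. This piece is still adjacent to the caller's donor, because an attachment of $d$ inserts no piece between the two. Thus the backward move is valid. Afterwards $X_d\subseteq Y$, so the load is at most $U$. It has dropped by at most one, so it exceeds $U-1$.

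While $\sigma$ is light, the loop can end only with $\lambda(X_d)<U$, and then no site is returned. The sink receives a site only while it is light, so its load stays below $U$ when it does, and it gives up no site. By the upper bound, $U$ never increases. Hence a sink that is light has been light throughout the phase.
\end{proof}

In particular, every bin without an active call or a pending return has load at most $U$. Moreover, between top-level calls, a bin that was once not light is never light again.

For $1\le t\le r$, let $H_t$ be the content of $A_t$ and let $U_t$ be the value of $U$ at the moment when $c_t$ was attached.

\begin{observation}\label{obs:heavy}
As long as $\sigma$ is light, we have for $1\le t\le r$ that
\[
\lambda(D_{c_t}\cup H_t)\ge U_t\ge U\qquad\text{and}\qquad H_t\subseteq A_t\cup K_{t-1}.
\]
\end{observation}
\begin{proof}
The first inequality is the loop condition at the attachment, and $U$ never increases. While $\sigma$ is light, all moves are forward moves. A site can therefore leave $A_t$ only for $K_{t-1}$, and it cannot leave $K_{t-1}$, which remains a core.
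\end{proof}

The next lemma is the only part of the analysis that needs empty bases.

\begin{lemma}\label{lem:nofail}
If all bases are empty, then \Push{} never fails.
\end{lemma}
\begin{proof}
Consider a first failure. The sink is light at this moment, so $U>1$. A bin about to be attached has load at least $U$, and hence its core is nonempty.

The failure therefore occurs at a chain bin $c_t$ with $A_t=\emptyset$. By Observation~\ref{obs:heavy}, $H_t\subseteq K_{t-1}$, and so
\begin{equation}\label{eq:big}
\lambda(X_{c_{t-1}})\ge\lambda(H_t)\ge U_t.
\end{equation}
Since $H_t\ne\emptyset$, bin $c_{t-1}$ has received a site since $c_t$ was attached. Consider the call on $c_{t-1}$ that followed its most recent receipt. This call has finished, because $c_{t-1}$ precedes $c_t$, the bin of the innermost active call. By Lemma~\ref{lem:loads}, it left the load of $c_{t-1}$ strictly below the value of $U$ at that time, which was at most $U_t$. The load has not grown since. This contradicts~\eqref{eq:big}.
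\end{proof}

\begin{lemma}\label{lem:phase}
In the absence of failures, a phase ends after at most $BW$ forward moves and preserves Invariant~\ref{inv:between}.
\end{lemma}
\begin{proof}
Define the \emph{distance} of a site as the number of steps from its piece to the core in the list of its item. At the start of the phase, the pointers are acyclic, so there are at most $B-1$ donors and all distances are at most $B-1$. A forward move lowers the distance of the moved site by one. A deletion raises no distance. An attachment raises distances in one item by at most one. This happens at most once per item in a phase, since the new core lies in a chain bin. Backward moves occur only after the last forward move. Hence each site makes at most $B$ forward moves. Every loop iteration in Step~2 or in \Push{} makes a forward move, so the phase ends.

After Step~3, every bin again holds one core and at most one donor. The pointers on the chain now lead from $c_0$ to $c_r$, which has no donor. No other pointer changes, because $A_t$ and $K_{t-1}$ are adjacent. Thus there is no cycle.

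Finally, let $j$ be light at the end of the phase. Then $j\ne\sigma$, and $j$ was light, hence untouched, at the start. No bin pointed to $j$ then. New pointers lead only to chain bins or to bins that were already pointed to, and $j$ never had maximum load. So no call was made on $j$, and it remains untouched.
\end{proof}

\begin{lemma}\label{lem:output}
In the absence of failures, Algorithm~\ref{alg:main} returns a balanced assignment in polynomial time, with $\cO(B^2W)$ evaluations of $\lambda$. Each bin holds its base and at most two fragments, which come from different items. The items are cut at no more than $B-1$ places in total.
\end{lemma}
\begin{proof}
No bin is the sink twice, so there are at most $B$ phases. We store the current loads, so each move needs $\cO(1)$ evaluations. At termination, all loads lie in $[U-1,U]$. By Invariant~\ref{inv:between}, each bin holds at most two pieces, and there are at most $B-1$ donors. If a bin held both a donor and the core of one item, the pointers along that item would form a cycle.
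\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:nofail} and~\ref{lem:output} give the first statement. For the second, it remains to test whether $\OPT=1$. This holds exactly when, for some $T$, the concatenation of the items can be cut into $B$ parts, each a fragment or empty, with loads in $[T,T+1]$. We may take $T$ to be the smallest of these loads, which leaves $\cO(W^2)$ candidates. For each candidate, dynamic programming determines which prefixes can be cut into $j$ such parts, for $j=0,\dots,B$. If some candidate succeeds, we return its assignment. Otherwise, the output of Algorithm~\ref{alg:main} is optimal.
\end{proof}

\section{Combinatorial Load at Most $\OPT+1$}\label{sec:approx}

In this section, $\lambda$ is separable and subadditive. If $B\ge N$, we run the algorithm as before. If $B<N$, we sort the items so that $\lambda(S_1)\ge\dots\ge\lambda(S_N)$ and deal them to the bins in round-robin order. Bin $j$ receives $S_j$ in the first round. Its later items, at most $\lceil N/B\rceil-1$ of them, form its base $D_j$. We then run Algorithm~\ref{alg:main}.

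\begin{observation}\label{obs:base}
For all bins $b$ and $j$, we have $\lambda(D_b)\le\lambda(D_j)+\lambda(S_j)$.
\end{observation}
\begin{proof}
Match each item of $D_b$ with the item that bin $j$ received in the preceding round, whose load is at least as large. The claim follows by separability.
\end{proof}

The proof of Lemma~\ref{lem:nofail} no longer applies, since a fragment that fills one bin need not fill a bin with a lighter base. Instead, we follow the chain all the way to the sink.

\begin{lemma}\label{lem:nofail2}
With these bases, \Push{} never fails.
\end{lemma}
\begin{proof}
Consider a first failure. The sink is light and contains $D_\sigma\cup S_\sigma$. By Observation~\ref{obs:base}, every base has load at most $\lambda(X_\sigma)<U$. A bin about to be attached therefore has a nonempty core, and the failure occurs at a chain bin $c_t$ with $A_t=\emptyset$.

Let $1\le s<t$. Bin $c_s$ has no active call, so its load is at most $U$. It holds its base, $A_s$, and $K_s$. The two pieces belong to different items, because the core of the item of $A_s$ is $K_{s-1}$. By separability, Observation~\ref{obs:heavy}, monotonicity, and subadditivity,
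\[
\lambda(D_{c_s})+\lambda(A_s)+\lambda(K_s)\le U\le\lambda(D_{c_s})+\lambda(H_s)\le\lambda(D_{c_s})+\lambda(A_s)+\lambda(K_{s-1}).
\]
Thus $\lambda(K_{s-1})\ge\lambda(K_s)$. Since $A_t=\emptyset$, we also have $H_t\subseteq K_{t-1}$, and so
\[
\lambda(K_0)\ge\lambda(K_{t-1})\ge\lambda(H_t)\ge U-\lambda(D_{c_t}).
\]
The cores $K_0$ and $S_\sigma$ belong to different items. Observation~\ref{obs:base} now gives
\[
\lambda(X_\sigma)=\lambda(D_\sigma)+\lambda(S_\sigma)+\lambda(K_0)\ge U,
\]
which contradicts the lightness of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Lemmas~\ref{lem:nofail}, \ref{lem:output}, and~\ref{lem:nofail2} give the balance, the combinatorial load, and the running time.

For the maximum load, let $F$ range over our fragments and $G$ over the fragments of an assignment that attains $M^*$. Separability gives $\sum_G\lambda(G)\le BM^*$, and each $G$ has $\lambda(G)\le M^*$. If $\kappa(G)$ of our cuts lie strictly inside $G$, then $G$ meets $1+\kappa(G)$ of our fragments. Since $\sum_G\kappa(G)\le B-1$,
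\[
\sum_j\lambda(X_j)\le\sum_F\sum_G\lambda(F\cap G)\le\sum_G\bigl(1+\kappa(G)\bigr)\lambda(G)\le(2B-1)M^*.
\]
In a balanced assignment, the maximum load exceeds the average by at most one.
\end{proof}

\section{The Tight Combinatorial Load for Continuous Items}\label{sec:cont}

We prove Theorem~\ref{thm:cont} by recursion over the prime factors of $B$, following~\cite{AAK,AK}. A group of $m$ bins may receive $n_m=(k-1)m+1$ intervals. These budgets satisfy
\begin{equation}\label{eq:budget}
n_{mp}=(n_m-1)p+1.
\end{equation}
For a prime $p$ and an integer $q\ge1$, we therefore need a sufficiently rich space of divisions of $n=(q-1)p+1$ intervals into $p$ groups of at most $q$ intervals each.

We use two published results. Below, $\Z_p$ acts on $\R^p$ by cyclic shifts, $\one$ is the all-ones vector, and $S(V)$ is the unit sphere of a Euclidean space $V$.

\begin{theorem}[{Joji\'c, Vre\'cica, and \v{Z}ivaljevi\'c~\cite[Theorem~3.2]{JVZ}}]\label{thm:chess}
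Consider a board with $p$ rows and at least $qp+p-1$ columns. The simplicial complex of all sets of squares with at most $q$ squares per row and at most one per column is $(qp-2)$-connected.
\end{theorem}

\begin{theorem}[{see \cite[Chapter~II]{tD}}]\label{thm:degree}
Let $p$ be prime, and let $\Z_p$ act orthogonally on a sphere with nonempty fixed set. An equivariant self-map of the sphere that is the identity on the fixed set has degree congruent to $1$ modulo $p$.
\end{theorem}

\subsection{The Space of Divisions}

Let $M=qp+p-1$. Let $\Sigma$ be the complex of Theorem~\ref{thm:chess} with rows $j\in\Z_p$ and columns $(i,h)\in[n]\times[M]$. The group $\Z_p$ acts on $\Sigma$ by shifting rows. For nonempty $I\subseteq[n]$, the subcomplex $\Sigma_I$ on the columns with $i\in I$ is $(qp-2)$-connected.

For $z\in\Sigma$, let $z_{i,h}$ be the total barycentric weight of $z$ in column $(i,h)$, and let $\mu_i(z)=\sum_h z_{i,h}$. Then $\mu$ maps $\Sigma$ to the standard simplex $\Delta\subset\R^n$. Let $u=(1/n,\dots,1/n)$ and
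\[
Q=\mu^{-1}(u).
\]
This set is compact and invariant under $\Z_p$. It is nonempty because $n\le qp$.

A point $z\in Q$ divides any $n$ intervals as follows. Cut the $i$th interval into $M$ consecutive parts of relative lengths $nz_{i,1},\dots,nz_{i,M}$. Give part $(i,h)$ to group $j$ if the square in column $(i,h)$ and row $j$ lies in the support of $z$. Every part of positive length is assigned, and each group receives at most $q$ parts.

\begin{lemma}\label{lem:BU}
The constant maps $Q\to\R^p\setminus\{0\}$ with values $-\one$ and $\one$ are not equivariantly homotopic.
\end{lemma}
\begin{proof}
Suppose that $H\colon Q\times[-1,1]\to\R^p\setminus\{0\}$ is an equivariant homotopy with $H(\cdot,\pm1)=\pm\one$. By the Tietze extension theorem and averaging over $\Z_p$, we can extend it to an equivariant map $H\colon\Sigma\times[-1,1]\to\R^p$ with $H(\cdot,\pm1)=\pm\one$ on all of $\Sigma$. The pair $(H(z,t),\mu(z)-u)$ is never zero.

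Let $E$ be the join of $p$ copies of $\Z_p$. It is a free $\Z_p$-complex of dimension $p-1$, and it is $(p-2)$-connected. With the trivial action on $\Delta$, the product $E\times\Delta$ is a free cell complex of dimension $p+n-2=qp-1$. Write $\Delta_I$ for the face of $\Delta$ spanned by $I$. There is an equivariant map
\[
\eta\colon E\times\Delta\to\Sigma\qquad\text{with}\qquad\eta(E\times\Delta_I)\subseteq\Sigma_I\ \text{ for all nonempty }I\subseteq[n].
\]
Indeed, we can define $\eta$ on one cell of each orbit, in order of dimension. The boundary of a cell $\tau\times\Delta_I$ is a sphere of dimension at most $qp-2$ that is already mapped into $\Sigma_I$. The map therefore extends over the cell within $\Sigma_I$.

Let $P=\Delta\times[-1,1]$, a ball of dimension $n$. On $E\times P$, define the nowhere-zero equivariant map
\[
G(e,w,t)=\bigl(H(\eta(e,w),t),\ \mu(\eta(e,w))-u\bigr).
\]
Its target is $V\oplus L$. Here $V$ is the sum-zero subspace of $\R^p$, and $L$ is the product of $\R\one$ with the sum-zero subspace of $\R^n$. The fixed subspace is $L$, which has dimension $n$.

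On $E\times\partial P$, the straight-line homotopy from $G$ to $\iota(w,t)=(t\one,w-u)\in L$ avoids zero. If $t=\pm1$, both maps have first component $t\one$. Otherwise $w_i=0$ for some $i$, and both second components have $i$th coordinate $-1/n$. Moreover, $\iota/\|\iota\|$ is a homeomorphism from $\partial P$ to $S(L)$.

Attach this homotopy along a collar of $\partial P$ and normalize. On the new boundary, the resulting map does not depend on $e$. Collapsing $E$ over each boundary point turns the domain into the join $E*S(L)$. We obtain an equivariant map $E*S(L)\to S(V\oplus L)$ that is the identity on $S(L)$.

Since $p$ is prime, $S(V)$ is a free $\Z_p$-complex of dimension $p-2$, so it has an equivariant map to $E$. Consider the composition
\[
S(V\oplus L)=S(V)*S(L)\longrightarrow E*S(L)\longrightarrow S(V\oplus L).
\]
By Theorem~\ref{thm:degree}, its degree is $1$ modulo $p$. However, the sphere has dimension $p+n-2$, while $E*S(L)$ is the $n$-fold suspension of $E$ and is thus $(p+n-2)$-connected. The degree is therefore $0$, a contradiction.
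\end{proof}

\subsection{From Primes to Any Number of Bins}

After composing $\lambda$ with an increasing homeomorphism $\R\to(-1,1)$, we may assume that its values lie in $(-1,1)$. Let $\cI=\{(a,b):0\le a\le b\le W\}$ be the space of possibly degenerate intervals. The intervals in a tuple $C\in\cI^n$ may overlap. We call $C$ \emph{$(m,y)$-divisible} if its intervals can be cut, and the nondegenerate parts assigned to $m$ bins, so that each bin receives at most $k$ parts whose union has load $y$.

An \emph{$m$-certificate} is a continuous function $\varphi\colon\cI^{n_m}\times[-1,1]\to\R$ with the following properties:
\begin{enumerate}
\item[(i)] $\varphi(C,y)$ depends only on $y$ and the multiset of nondegenerate intervals in $C$;
\item[(ii)] $\varphi(C,-1)<0<\varphi(C,1)$ for all $C$;
\item[(iii)] if $\varphi(C,y)=0$, then $C$ is $(m,y)$-divisible.
\end{enumerate}
Certificates play the role of the nice multivalued functions of~\cite{AAK,AK}.

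\begin{lemma}\label{lem:step}
If an $m$-certificate exists and $p$ is prime, then an $mp$-certificate exists.
\end{lemma}
\begin{proof}
Let $\varphi$ be an $m$-certificate. Put $q=n_m$, so that $n=n_{mp}$ by~\eqref{eq:budget}. For $C\in\cI^n$ and $z\in Q$, let $C_j(z)\in\cI^q$ list the parts of group $j$, padded with degenerate intervals. Define the equivariant map
\[
g_{C,y}\colon Q\to\R^p,\qquad g_{C,y}(z)=\bigl(\varphi(C_j(z),y)\bigr)_{j\in\Z_p}.
\]
It is jointly continuous in $(C,y,z)$. Indeed, on each closed simplex of $\Sigma$ we may list the parts indexed by the vertices of that simplex, and these continuous formulas agree by~(i).

Call $(C,y)$ \emph{negative} if $g_{C,y}$ has no zero and is equivariantly homotopic in $\R^p\setminus\{0\}$ to the constant $-\one$. Let
\[
\psi(C,y)=\pm\min_{z\in Q}\|g_{C,y}(z)\|,
\]
with the minus sign exactly for negative pairs. The function $|\psi|$ is continuous because $Q$ is compact. Where it is nonzero, nearby maps $g_{C,y}$ are joined by straight-line homotopies that avoid zero, so the sign is locally constant. Hence $\psi$ is continuous.

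Moving a degenerate interval of $C$ does not change $g_{C,y}$. Permuting the intervals composes $g_{C,y}$ with an equivariant homeomorphism of $Q$. This proves~(i) for $\psi$.

All coordinates of $g_{C,-1}$ are negative, so a straight-line homotopy joins it to $-\one$, and $\psi(C,-1)<0$. Likewise, $g_{C,1}$ is equivariantly homotopic to $\one$. By Lemma~\ref{lem:BU}, the pair $(C,1)$ is not negative, so $\psi(C,1)>0$. This proves~(ii).

If $\psi(C,y)=0$, then for some $z$ all $p$ tuples $C_j(z)$ are $(m,y)$-divisible. Hence $C$ is $(mp,y)$-divisible, which proves~(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Since $n_1=k$, the function $y-\lambda(\bigcup C)$ is a $1$-certificate. Applying Lemma~\ref{lem:step} for each prime factor of $B$, with multiplicity, gives a $B$-certificate $\varphi$. As $N\le(k-1)B+1$, we can pad the items with degenerate intervals to a tuple $C\in\cI^{n_B}$. By~(ii), there is a $y$ with $\varphi(C,y)=0$, and (iii) gives the assignment.

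For tightness, let $\lambda$ be length. Take one long item and $N-1$ items whose total length is less than a $1/B$ fraction of the whole. Every bin then needs a fragment of the long item. There are at least $B+N-1$ fragments, so some bin has at least $1+\lceil(N-1)/B\rceil$ of them.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

When $B\ge N$, monotonicity alone allows two fragments per bin with loads within one site of each other. For site repeats, the $\OPT+1$ guarantee holds for every $B$. The tightness example above also applies to \LBIF, with $N-1$ single-site items and one long item. Thus the bound $\lceil N/B\rceil+1$ of our algorithm is optimal in the worst case whenever $B$ does not divide $N-1$.

Two questions remain open. First, does every load function admit a balanced discrete assignment with $1+\lceil(N-1)/B\rceil$ fragments per bin? For $B=N-1$, Corollary~\ref{cor:general} gives two fragments, but bounds the difference between loads only by four. Second, can the running time be made polynomial in $N$, $B$, and $\log W$? Our bound is polynomial when the sites are listed explicitly, as they are in an alignment, but not when the load function is given succinctly.

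\end{document}
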